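\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Event-triggered Port-Hamiltonian Systems with Sensor Noise: A Phase Transition at Relative Thresholds Above One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the periodic event-triggered link between two port-Hamiltonian systems when the sensor is noisy and the relative threshold $\sigma$ exceeds one. Suppose that the measurements have uniformly Lipschitz conditional densities and always retain a chance of returning near zero. Then the number of packets sent in $n$ samples changes from a power $n^\gamma$ to a multiple of $\log n$ at a critical threshold $\sigma_m$, where it is of order $\log^2 n$. The exponent depends only on $\sigma$ and the port dimension $m$. The critical threshold depends only on $m$, with $\sigma_1\approx1.668$ and $\sigma_m\to3$. We verify the hypothesis for two classes of delayed port-Hamiltonian loops, both stable when the link is cut, under small initial states and small independent noise with a Lipschitz density that is positive at zero. In these loops, with $\sigma>1$, the state converges almost surely to the equilibrium despite the persistent noise if and only if $\sigma>\sigma_m$.
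\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{ort-Hamiltonian} models describe a physical system through its energy, its dissipation and the ports at which it exchanges power \cite{vdS}. A controller is then a second system attached to a port. If the port variable crosses a digital network, the connection no longer conserves power, and stability has to be established again. Conditions that account for delays are given, for instance, in \cite{Schiffer,ElH}.

Event-triggered control reduces the traffic by sending a measurement only when it differs enough from the last one sent \cite{Tabuada,Heemels}. In \cite{Aranda}, Aranda-Escol\'astico, Colombo, Guinaldo and Visioli apply its periodic version to two port-Hamiltonian systems joined by a link with time-varying delay. A packet is sent when the squared error reaches $\sigma$ times the squared output. Such thresholds are customarily taken below one. Damped port-Hamiltonian systems, however, can be stable without any communication, and the criterion of \cite{Aranda} allows every $\sigma>0$. Its pendulum example lists $\sigma=1.41$ and $\sigma=2.19$. This raises the question of what the link does at such thresholds. In particular, how many packets does it send once the transient is over and the sensor reads mostly noise?

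The closest results that we know of concern other regimes. In \cite{Borgers}, it is shown that arbitrarily small noise can make a relative trigger fire arbitrarily fast. In \cite{Scheres}, the trigger is redesigned using a known bound on the noise, which gives a minimum inter-event time and practical stability. The long-run traffic of noise-free linear loops is studied in \cite{Postoyan,Rajan,Gleizer}. To our knowledge, the long-run traffic of a noisy relative trigger with $\sigma>1$ has not been determined.

The main contribution of this paper is to determine it, under a regularity and recurrence hypothesis on the measurements (Assumption~\ref{as:signal}). Above $\sigma=1$ the link falls silent, according to laws that do not depend on the plant, the sampling period, the delays or the noise level. For $1<\sigma\le\sigma_m$, ever longer silences are interrupted by bursts forever. For $\sigma>\sigma_m$ the bursts end, and the time of the last one has a power tail until $\sigma$ reaches $4$. For small noise and small initial states, we verify the hypothesis in loops that satisfy the matrix inequality of \cite{Aranda}. We also verify it for single-port loops under a new criterion that places no restriction on the delay bound. In both classes, the unmodified trigger gives exact convergence when $\sigma>\sigma_m$, without using the noise bound.

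The probabilistic ideas have well-known precedents. Trapping caused by a jump rate that vanishes at the origin is the mechanism of subrecoil laser cooling \cite{Bardou}. Processes with multiplicative jumps and a power-law clock go back to Lamperti \cite{Lamperti}, the role of the Cram\'er root for them appears in \cite{Rivero}, and related regimes for Markov chains are found in \cite{BK}. Our process is not Markov, since it is driven by a plant and by arbitrary delays. We therefore argue directly, with the Lyapunov function method for random walks \cite{MPW}.

Section II describes the loop and states the problem. Section III contains the transmission laws and their consequences for stability. Section IV applies them to the pendulum, and Section V concludes.

\section{Port-Hamiltonian Loops and Problem Formulation}

\subsection{Port-Hamiltonian Systems}

Consider two systems with $m$-dimensional ports,
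\[
\dot x_i=(J_i-R_i)\nabla H_i(x_i)+G_iu_i,\quad y_i=G_i^\top\nabla H_i(x_i),
\]
where $J_i=-J_i^\top$ and $R_i\succeq0$. As in \cite{Aranda}, $u_1=-y_2$, while $u_2=u$ is a copy of $y_1$ received through a network. With $\xi=(x_1,x_2)$ and $\mathcal H=H_1+H_2$,
\begin{equation}\label{eq:loop}
\dot\xi=A\nabla\mathcal H(\xi)+A_eu,\qquad y_1=\mathcal G\nabla\mathcal H(\xi),
\end{equation}
where $\mathcal G=[\,G_1^\top\ \ 0\,]$ and
\[
A=\begin{bmatrix}J_1-R_1&-G_1G_2^\top\\0&J_2-R_2\end{bmatrix},\quad
A_e=\begin{bmatrix}0\\G_2\end{bmatrix}.
\]

\begin{assumption}\label{as:loop}
The matrices $J_i,R_i,G_i$ are constant, $G_2$ has full column rank, $\mathcal H$ is $C^3$, $\nabla\mathcal H(0)=0$ and $M:=\nabla^2\mathcal H(0)\succ0$.
\end{assumption}

The linearization of \eqref{eq:loop} has state matrix $F=AM$ and output matrix $C_y=\mathcal GM$.

\subsection{Problem description: Noisy event-triggered interconnection}

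Let $\Omega\succ0$ be the weight of the trigger. On $\R^m$ we use the Euclidean norm $|z|=(z^\top\Omega z)^{1/2}$, and we write $s=\sqrt\sigma$. The sensor reads $z_\ell=y_1(\ell h)+w_\ell$, where $h>0$ is the sampling period and $w_\ell$ is the noise. It stores the last value sent. Thus $v_0=z_0$ and
\begin{equation}\label{eq:trigger}
v_\ell=\begin{cases}z_\ell,&\text{if }|v_{\ell-1}-z_\ell|^2\ge\sigma|z_\ell|^2,\\ v_{\ell-1},&\text{otherwise.}\end{cases}
\end{equation}
The first case is an event. The event indices are $0=\ell_0<\ell_1<\cdots$, and $N_n=\max\{k:\ell_k\le n\}$ counts the packets after the initial one. In both cases of \eqref{eq:trigger},
\begin{equation}\label{eq:sector}
|v_\ell-z_\ell|\le s|z_\ell|,\qquad |v_\ell|\le(1+s)|z_\ell|.
\end{equation}

Each packet suffers a delay in $[0,\tau_M]$. The input $u$ is the most recently sent value among those received, and it is zero before the first arrival. Put $\delta_M=h+\tau_M$. For $t\ge\tau_M$,
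\begin{equation}\label{eq:u}
u(t)=v_{\ell(t)},\qquad 0\le t-\ell(t)h\le\delta_M,
\end{equation}
where $\ell(t)$ is the larger of $\lfloor(t-\tau_M)/h\rfloor$ and the sampling index of the packet in use.

\begin{assumption}\label{as:noise}
There is a filtration $(\F_\ell)_{\ell\ge-1}$ such that $\xi(\ell h)$ is $\F_{\ell-1}$-measurable, while $w_\ell$ is $\F_\ell$-measurable and independent of $\F_{\ell-1}$. The $w_\ell$ have a common density $\varphi$, which is Lipschitz on $\R^m$ and satisfies $\varphi(0)>0$.
\end{assumption}

The noise may be biased. The delays may be random or adversarial, provided that they do not anticipate the noise. Our transmission laws use neither \eqref{eq:loop} nor Assumptions \ref{as:loop}--\ref{as:noise}, but only the following property of the measurements.

\begin{assumption}\label{as:signal}
The sequence $(z_\ell)$ is adapted to a filtration $(\F_\ell)_{\ell\ge-1}$. There are constants $L,\rho_*>0$ and an integer $K\ge1$ such that, for every $\ell\ge0$, $z_\ell$ has an $L$-Lipschitz conditional density $\rho_\ell$ given $\F_{\ell-1}$, and
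\[
\E[\rho_{\ell+K}(0)\mid\F_\ell]\ge\rho_*.
\]
\end{assumption}

\begin{remark}
Assumption~\ref{as:signal} holds with $K=1$ if an output with a deterministic bound is measured in independent nondegenerate Gaussian noise, whatever the dynamics and the disturbances. For small bounded noise it is verified in Theorem~\ref{th:loop}.
\end{remark}

\textbf{Problem statement}: Given the mechanism \eqref{eq:trigger} with $\sigma>1$, find the growth of $N_n$, and decide for which $\sigma$ the stored value $v_n$ and the state of \eqref{eq:loop} converge to zero in spite of the noise.

\section{Transmission and Stability Analysis}

We first give four technical lemmas and derive the transmission laws from them. Then we return to the closed loop. The letters $c,C$ denote positive constants that may change from line to line.

Let $\sigma>1$. Completing the square in \eqref{eq:trigger} shows that a stored value $v$ is replaced exactly when the measurement falls in the Apollonius ball
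\[
B(v)=\Big\{z:\ \Big|z+\frac{v}{\sigma-1}\Big|\le\frac{s|v|}{\sigma-1}\Big\}.
\]
This ball satisfies
\begin{equation}\label{eq:balls}
\Big\{|z|\le\frac{|v|}{s+1}\Big\}\subset B(v)\subset\Big\{|z|\le\frac{|v|}{s-1}\Big\}.
\end{equation}
Hence a small stored value is hard to replace. Fix a unit vector $\mathbf e$, let $U$ be uniformly distributed on $B(\mathbf e)$, and define
\[
Z=-m\log|U|,\qquad \mu=\E Z,\qquad \Lambda(\theta)=\E e^{\theta Z}.
\]
These objects depend only on $\sigma$ and $m$.

\begin{lemma}\label{lem:U}
The function $\Lambda$ is finite and strictly convex on $(-\infty,1)$, and it tends to infinity at $1$. There is a unique $\sigma_m\in(1,3)$ such that $\mu$ has the sign of $\sigma-\sigma_m$, and $\sigma_m\to3$ as $m\to\infty$. For $\sigma\in(1,4)\setminus\{\sigma_m\}$, the equation
\begin{equation}\label{eq:gamma}
\E|U|^{-m\gamma}=1
\end{equation}
has exactly one nonzero root $\gamma$. It lies in $(0,1)$ if $\sigma<\sigma_m$ and is negative if $\sigma>\sigma_m$.
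\end{lemma}

\begin{proof}
The first claim holds because $B(\mathbf e)$ is bounded and has $0$ in its interior. With $W$ uniform on the unit ball,
\[
U=\frac{s}{\sigma-1}\Big(W-\frac{\mathbf e}{s}\Big).
\]
The first factor strictly decreases with $s$. The volume of the intersection of two balls is nonincreasing in the distance between their centers, so $\E\log|W-\mathbf e/s|$ is nonincreasing in $s$. Thus the continuous function $\mu$ strictly increases with $\sigma$. The bound
\begin{equation}\label{eq:smallU}
\Pp(|U|\le t)\le\big(t(\sigma-1)/s\big)^m
\end{equation}
gives $\mu<0$ for $\sigma$ close to $1$. At $\sigma=3$ we have $\E|U|^2=(1+3\E|W|^2)/4<1$, so $\mu>0$ by Jensen's inequality.

As $m\to\infty$, $|U|^2$ tends in probability to $(\sigma+1)/(\sigma-1)^2$, which exceeds $1$ for $\sigma<3$. By \eqref{eq:balls} and \eqref{eq:smallU}, $\log|U|$ is uniformly integrable. Hence $\sigma_m\to3$.

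If $\sigma<4$, then $\Pp(|U|>1)>0$, so $\Lambda(\theta)\to\infty$ as $\theta\to-\infty$. The claims on $\gamma$ follow from convexity, $\Lambda(0)=1$ and $\Lambda'(0)=\mu$.
\end{proof}

Under Assumption~\ref{as:signal}, the $\rho_\ell$ are bounded by a constant, being $L$-Lipschitz probability densities. In particular, $v_\ell\ne0$ almost surely. Put $r_0=\rho_*/(2L)$. For every finite stopping time $T$ and every set $E\subset\{|z|\le r_0\}$ determined by $\F_T$,
\begin{equation}\label{eq:minor}
\Pp(z_{T+K}\in E\mid\F_T)\ge\tfrac12\rho_*\vol E.
\end{equation}
We measure the smallness of a stored value by
\[
\chi(v)=\max\{0,-m\log|v|\},
\]
and we set $d=\max\{0,-m\log(s-1)\}$. Lemmas \ref{lem:step}--\ref{lem:occ} assume $\sigma>1$ and Assumption~\ref{as:signal}. The first one explains why the plant drops out of the answer: from a small stored value, the next one is almost uniform on $B(v)$.

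\begin{lemma}\label{lem:step}
Let $T$ be a finite stopping time and $T+D$ the first event index after $T$. Put $v=v_T$ and $v'=v_{T+D}$. Conditionally on $\F_T$:
\begin{enumerate}
\item[(a)] $\E D\le Ce^{\chi(v)}$ and $\Pp(D\le j)\le Cje^{-\chi(v)}$;
\item[(b)] $\chi(v')\ge\chi(v)-d$, and $\Pp(\chi(v')>\chi(v)+t)\le Ce^{-t}$ for $t\ge0$;
\item[(c)] if $|v|\le1$, the density $q$ of $v'$ satisfies $|q\vol B(v)-1|\le C|v|$ on $B(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:balls} and \eqref{eq:minor}, each successive block of $K$ samples ends with a measurement in $B(v)$ with conditional probability at least $ce^{-\chi(v)}$. Each single measurement falls in $B(v)$ with conditional probability at most $Ce^{-\chi(v)}$. This gives (a).

Since $\{D\ge j\}\in\F_{T+j-1}$, for $z\in B(v)$ we have
\[
q(z)=\E\Big[\sum_{j\ge1}\mathbf 1_{\{D\ge j\}}\rho_{T+j}(z)\ \Big|\ \F_T\Big].
\]
By (a), both $q$ and its Lipschitz constant on $B(v)$ are at most $Ce^{\chi(v)}$. Integrating $q$ over $\{|z|^m<e^{-\chi(v)-t}\}$ gives the tail bound in (b). The other bound in (b) follows from \eqref{eq:balls}. If $|v|\le1$, the oscillation of $q$ on $B(v)$ is at most $C|v|^{1-m}$, while its mean is $1/\vol B(v)=c|v|^{-m}$. This gives (c).
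\end{proof}

Let $X_k=\chi(v_{\ell_k})$ and $\Delta_k=X_{k+1}-X_k$. Write $\E_k$ for the expectation given $\F_{\ell_k}$, and
\[
\D_kf=\E_kf(X_{k+1})-f(X_k)
\]
for the drift of a function $f$. If $X_k>d$, the maximum in $\chi$ is inactive at both steps. Then Lemma~\ref{lem:step}(c) gives, for every function $\psi$ with $\E|\psi(Z)|<\infty$,
\begin{equation}\label{eq:rw}
|\E_k\psi(\Delta_k)-\E\psi(Z)|\le Ce^{-X_k/m}\,\E|\psi(Z)|.
\end{equation}
In particular, for fixed $\theta<1$ and $f(x)=e^{\theta x}$,
\begin{equation}\label{eq:drift}
\D_kf=e^{\theta X_k}\big(\Lambda(\theta)-1+O(e^{-X_k/m})\big).
\end{equation}

The elapsed time can be read from the running maximum of $X$. Define
\[
\bar X_n=\max_{k\le N_n}X_k,\qquad \kappa(x)=\min\{k:X_k>x\},
\]
so that $\bar X_n>x$ if and only if $\kappa(x)\le N_n$. The variable $\nu=N_n+1$ is a bounded stopping time for $(\F_{\ell_k})$.

\begin{lemma}\label{lem:clock}
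For $n\ge K$ and $x\ge0$,
\begin{equation}\label{eq:clock}
\begin{aligned}
\Pp(\bar X_n>x)&\le Cne^{-x},\\
\Pp(\bar X_n\le x)&\le\exp(-cne^{-x}).
\end{aligned}
\end{equation}
Moreover, $\bar X_n/\log n\to1$ almost surely. For fixed $\theta\in(0,1)$ and $0\le j\le K$,
\begin{equation}\label{eq:moment}
\E e^{\theta\bar X_n}\le Cn^\theta,\qquad \E e^{\theta X_{\nu+j}}\le Cn^\theta.
\end{equation}
\end{lemma}

\begin{proof}
Every value stored up to index $n$ is one of $z_0,\dots,z_n$, and these have bounded densities. This gives the first bound. By \eqref{eq:sector} and \eqref{eq:minor},
\begin{equation}\label{eq:dive}
\Pp(\chi(v_{T+K})>x\mid\F_T)\ge ce^{-x}.
\end{equation}
Applying this on $\lfloor n/K\rfloor$ successive blocks gives the second bound. The almost sure limit follows from the Borel--Cantelli lemma along $n=2^i$ and monotonicity. The first bound in \eqref{eq:clock} also gives $\E e^{\theta\bar X_n}\le Cn^\theta$. For the last estimate, apply Lemma~\ref{lem:step}(b) at $T=n$ and then at $T=\ell_\nu,\dots,\ell_{\nu+j-1}$.
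\end{proof}

The walk is controlled by \eqref{eq:rw} only when $X_k$ is large. The next lemma takes care of the remaining steps.

\begin{lemma}\label{lem:occ}
Let $f\ge0$ be nondecreasing and unbounded on $[0,\infty)$, with $f(x)=O(e^{\theta x})$ for some $\theta<1$. Let $0\le\psi\le1$. If $\D_kf\ge c\,\psi(X_k)$ whenever $X_k>x_0$, then
\[
\E\sum_{k<\nu}\psi(X_k)\le C\,\E f(X_{\nu+K}).
\]
\end{lemma}

\begin{proof}
Let $\tilde f=\max\{0,f-f(x_0)\}$ and $a_k=\D_k\tilde f$. If $X_k>x_0$, then $a_k\ge\D_kf\ge c\psi(X_k)$. If $X_k\le x_0$, then $\tilde f(X_k)=0$, so $a_k\ge0$. Thus $\tilde f(X_k)$ is a nonnegative submartingale.

When $X_k\le x_0$, \eqref{eq:dive} shows that one of $\tilde f(X_{k+1}),\dots,\tilde f(X_{k+K})$ exceeds $1$ with conditional probability at least $c$. Doob's inequality then gives $\E_k\tilde f(X_{k+K})\ge c$. In both cases, therefore,
\[
\psi(X_k)\le C\,\E_k[a_k+\dots+a_{k+K-1}].
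\]
Sum over $k<\nu$. Each $a_j$ occurs at most $K$ times, and optional stopping gives $\E\sum_{j<\nu+K}a_j\le\E\tilde f(X_{\nu+K})$.
\end{proof}

We can now count the packets. Let $\mathcal T$ be the exit time from $[-1,1]$ of a standard Brownian motion started at $0$. Its law is characterized by $\E e^{-\alpha^2\mathcal T/2}=1/\cosh\alpha$.

\begin{theorem}\label{th:count}
Under Assumption~\ref{as:signal}, the mechanism \eqref{eq:trigger} satisfies the following.
\begin{enumerate}
\item[(i)] If $\sigma\le1$, then $\liminf N_n/n>0$ almost surely.
\item[(ii)] If $1<\sigma<\sigma_m$, then $cn^\gamma\le\E N_n\le Cn^\gamma$ for large $n$, and $\log N_n/\log n\to\gamma$ almost surely.
\item[(iii)] If $\sigma=\sigma_m$, then $N_n/\log^2n$ converges in distribution to $\mathcal T/\operatorname{Var}Z$.
\item[(iv)] If $\sigma>\sigma_m$, then $N_n/\log n\to1/\mu$ almost surely.
\end{enumerate}
\end{theorem}

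\begin{proof}
(i) If $z^\top\Omega v\le0$, then $|v-z|\ge|z|$, so $z$ triggers an event when $v$ is stored. Apply \eqref{eq:minor} to the corresponding half of the ball $\{|z|\le r_0\}$. Each block of $K$ samples then contains an event with conditional probability at least $c$. The strong law for bounded martingale differences gives the claim.

(ii) Choose $\beta$ with $\max\{0,\gamma-1/m\}<\beta<\gamma$, so that $\Lambda(\beta)<1$. Let $f_\pm(x)=e^{\gamma x}\pm e^{\beta x}$. By \eqref{eq:drift},
\[
\D_kf_\pm=\mp(1-\Lambda(\beta))e^{\beta X_k}+O(e^{(\gamma-1/m)X_k}).
\]
Thus $\D_kf_-\ge1$ for large $X_k$. Lemma~\ref{lem:occ} with $\psi=1$ and \eqref{eq:moment} give $\E N_n\le Cn^\gamma$.

Likewise, $\D_kf_+\le0$ for large $X_k$, and so $\D_kf_+\le C$ always, by Lemma~\ref{lem:step}(b). Since $\E f_+(X_0)<\infty$, stopping at $\min\{\kappa(x),j\}$ gives $\Pp(\kappa(x)\le j)\le C(1+j)e^{-\gamma x}$. With $x=\log n-t\ge0$, \eqref{eq:clock} yields
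\[
\Pp(N_n\le j)\le\exp(-ce^t)+C(1+j)e^{\gamma t}n^{-\gamma}.
\]
A large fixed $t$ and $j=\lfloor c'n^\gamma\rfloor$, with $c'$ small, make the right side less than $1/2$ for large $n$. Hence $\E N_n\ge cn^\gamma$.

For small $\epsilon>0$, the choice $t=\epsilon\log n$ gives $\Pp(N_n\le n^{\gamma-2\epsilon})\le Cn^{-\epsilon}$. Markov's inequality gives $\Pp(N_n\ge n^{\gamma+\epsilon})\le Cn^{-\epsilon}$. The Borel--Cantelli lemma along $n=2^i$ and monotonicity finish the proof of (ii).

(iii) Here $\mu=0$. Put $\varsigma^2=\operatorname{Var}Z$. By \eqref{eq:rw} and Lemma~\ref{lem:step}(b), for all values of $X_k$,
\[
\E_k\Delta_k=O(e^{-X_k/m}),\quad \E_k\Delta_k^2=\varsigma^2+O(e^{-X_k/m}).
\]
We first find the limit law of $\kappa(x)$ as $x\to\infty$. For this purpose take $n=\lceil e^{2x}\rceil$ in the definition of $\nu$. Apply Lemma~\ref{lem:occ} to $f(y)=y^2$ with $\psi=1$, and to $f(y)=y+e^{-y/(2m)}$ with $\psi(y)=e^{-y/(2m)}$. The second choice is allowed because $\Lambda(-1/(2m))>1$. Together with \eqref{eq:moment}, this gives
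\begin{equation}\label{eq:crit}
\E\nu\le Cx^2,\qquad \E\sum_{k<\nu}e^{-X_k/(2m)}\le Cx.
\end{equation}

Fix $\alpha>0$, and set $\Phi(y)=\cosh(\alpha y/x)$ and $\lambda_x=1+\alpha^2\varsigma^2/(2x^2)$. We have
\[
\Phi(X_{k+1})=\Phi(X_k)\cosh\tfrac{\alpha\Delta_k}{x}+\sinh\tfrac{\alpha X_k}{x}\sinh\tfrac{\alpha\Delta_k}{x}.
\]
If $X_k\le x$, then $\sinh(\alpha X_k/x)\le CX_k/x$. Expanding in $\Delta_k/x$, with remainders controlled by Lemma~\ref{lem:step}(b), we obtain
\[
\E_k\Phi(X_{k+1})=\lambda_x\Phi(X_k)+O\big(x^{-2}e^{-X_k/(2m)}+x^{-3}\big).
\]
Let $S=\min\{\kappa(x),\nu\}$. Multiply by $\lambda_x^{-k-1}$, sum over $k<S$ and use \eqref{eq:crit}. This gives
\begin{equation}\label{eq:laplace}
\E[\lambda_x^{-S}\Phi(X_S)]=\E\Phi(X_0)+O(1/x)\to1.
\end{equation}

By \eqref{eq:clock}, $\Pp(S=\kappa(x))\to1$. Also,
\[
\Pp\Big(\max_{k<\nu}\Delta_k>\sqrt x\Big)\le Ce^{-\sqrt x}\,\E\nu\to0.
\]
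Hence $X_S/x\to1$ in probability. By \eqref{eq:moment}, $\E e^{X_S/2}\le Ce^x$. For $x\ge4\alpha$, Jensen's inequality then gives $\E\Phi(X_S)^2\le(Ce^x)^{4\alpha/x}$, which is bounded. So $\Phi(X_S)\to\cosh\alpha$ in $L^1$, and \eqref{eq:laplace} gives $\E\lambda_x^{-\kappa(x)}\to1/\cosh\alpha$. By the continuity theorem for Laplace transforms, $\varsigma^2\kappa(x)/x^2$ converges in distribution to $\mathcal T$.

Now let $n\to\infty$ freely and put $x_\pm=\log n\pm\sqrt{\log n}$. By \eqref{eq:clock}, $\kappa(x_-)\le N_n<\kappa(x_+)$ with probability tending to one. This proves (iii).

(iv) Since $\mu>0$, there is $\beta<0$ with $\Lambda(\beta)<1$. For any such $\beta$ and every large $x_0$, \eqref{eq:drift} shows that $e^{\beta X_k}$ is a supermartingale while $X_k>x_0$. By Lemma~\ref{lem:clock}, $\kappa(x)$ is almost surely finite. Hence, for $x>x_0$,
\begin{equation}\label{eq:return}
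\Pp\big(X_k\le x_0\text{ for some }k\ge\kappa(x)\big)\le e^{\beta(x-x_0)}.
\end{equation}
Letting $x\to\infty$ shows that $X_k\to\infty$ almost surely. Then $\E_k\Delta_k\to\mu$ by \eqref{eq:rw}. As $\E\Delta_k^2\le C$, the martingale strong law gives $X_k/k\to\mu$. Therefore $\bar X_n/N_n\to\mu$, and Lemma~\ref{lem:clock} concludes the proof.
\end{proof}

The same critical threshold governs the stored value. The root of \eqref{eq:gamma} keeps a meaning after it turns negative.

\begin{theorem}\label{th:value}
Let $\sigma>1$ and let Assumption~\ref{as:signal} hold.
\begin{enumerate}
\item[(i)] For each $r>0$, the fraction of indices $\ell\le n$ with $|v_\ell|\ge r$ tends to zero almost surely.
\item[(ii)] If $\sigma\le\sigma_m$, there is $r>0$ such that, almost surely, $|v_n|\ge r$ infinitely often.
\item[(iii)] If $\sigma>\sigma_m$, then $|v_n|=n^{-1/m+o(1)}$ almost surely.
\item[(iv)] If $\sigma_m<\sigma<4$, then for each sufficiently small $r>0$,
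\[
\Pp\Big(\sup_{\ell\ge n}|v_\ell|\ge r\Big)=n^{\gamma+o(1)}.
\]
If $\sigma\ge4$, this probability is at most $Ce^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\theta\in(0,1)$ with $\Lambda(\theta)>1$. Lemma~\ref{lem:occ} with $f(x)=e^{\theta x}$ and \eqref{eq:moment} give $\E\nu\le Cn^\theta$. By Lemma~\ref{lem:step}(a), a value of norm at least $r$ is stored for a bounded mean time. The expected number of indices in question is therefore at most $Cn^\theta$. Markov's inequality and the Borel--Cantelli lemma along $n=2^i$ give the claim.

(ii) Let $f(x)=1+x-e^{-x/(2m)}\ge0$. Since $\mu\le0$, we have $\Lambda(-1/(2m))>1$, and \eqref{eq:rw} gives $\D_kf\le0$ whenever $X_k$ exceeds some $x_0$. Start $f(X_k)$ at any index and stop it when $X_k\le x_0$. It is a nonnegative supermartingale, hence almost surely bounded. But $\sup_kX_k=\infty$ by Lemma~\ref{lem:clock}, so the stopping occurs. Thus $X_k\le x_0$ infinitely often.

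(iii) The proof of Theorem~\ref{th:count}(iv) gives $\chi(v_n)=X_{N_n}\sim\mu N_n\sim\log n$.

(iv) Denote the probability by $\pi_n$, and suppose first that $\sigma<4$. Take $\beta\in(\gamma,0)$, a large $x_0\ge m\log(1/r)$ and $x=(1-\epsilon)\log n$. By \eqref{eq:clock} and \eqref{eq:return},
\[
\pi_n\le\exp(-cn^\epsilon)+Cn^{(1-\epsilon)\beta}.
\]
Letting $\epsilon\downarrow0$ and $\beta\downarrow\gamma$ gives the upper bound.

For the lower bound, fix $x_*>d$ such that the factor $Ce^{-x_*/m}$ in \eqref{eq:rw} is at most $1/2$, and let $r\le e^{-x_*/m}$. Take $\beta<\gamma$, so that $\Lambda(\beta)>1$. Then $e^{\beta X_k}$ is a submartingale while $X_k$ exceeds some $x_0\ge x_*$. It is bounded by one and tends to zero. Consequently, the probability that $X_k\le x_0$ for some $k\ge\nu$ is at least
\[
\E e^{\beta X_\nu}\ge e^{\beta\E X_\nu}\ge cn^\beta,
\]
since $\E X_\nu\le\log n+C$ by \eqref{eq:moment}. As $\sigma<4$, we have $\Pp(Z<-c)>0$ for some $c>0$. By \eqref{eq:rw}, a bounded number of such downward steps leads from $[0,x_0]$ into $[0,x_*]$ with probability bounded below. Hence $\pi_n\ge cn^\beta$, and we let $\beta\uparrow\gamma$.

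If $\sigma\ge4$, then $|v_\ell|$ is nonincreasing by \eqref{eq:balls}, and the second bound in \eqref{eq:clock} applies with a fixed $x$.
\end{proof}

We now return to the loop \eqref{eq:loop}, for which we consider two alternative conditions. Write $\|p\|_Q^2=p^\top Qp$.

\emph{Condition (C1).} There are $P,Q\succ0$ such that, with $f_0=Ap+A_e(\mathcal Gp_d+e)$, the quadratic form
\begin{equation}\label{eq:lmi}
\begin{aligned}
&p^\top f_0+2p^\top PMf_0+\delta_M^2\|Mf_0\|_Q^2+\sigma|\mathcal Gp_d|^2-|e|^2\\
&\quad-\|p-p_d\|_Q^2-3\|p+p_d-2\bar p\|_Q^2
\end{aligned}
\end{equation}
in $(p,p_d,\bar p,e)$ is negative definite.

\emph{Condition (C2).} The port is scalar ($m=1$), $F$ is Hurwitz, $h\Gamma<1$ and $|1+g|>s|g|$, where
\[
\Gamma=\int_0^\infty|C_yFe^{Ft}A_e|\,dt,\qquad g=C_yF^{-1}A_e.
\]
In the scalar case we take $\Omega=1$, which does not change \eqref{eq:trigger}.

Condition (C1) is the matrix inequality of \cite[Corollary~1]{Aranda} for the Hessian at the equilibrium. Condition (C2) does not involve $\tau_M$. Its last inequality holds for every $\sigma$ when $y_1$ is the derivative of a state coordinate, since then $g=0$.

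\begin{lemma}\label{lem:iss}
Let $\sigma>1$, and let Assumption~\ref{as:loop} and one of (C1), (C2) hold. Then $F$ is Hurwitz. For every sufficiently small $\varepsilon>0$, all solutions with $\|\xi(0)\|\le\varepsilon$ and $\sup_\ell|w_\ell|\le\varepsilon$ have the following properties, uniformly over the admissible delays.
\begin{enumerate}
\item[(a)] $\|\xi(t)\|\le C\varepsilon$ for all $t\ge0$.
\item[(b)] For each $r>0$ there are $\eta>0$ and $K$ such that, for every $\ell$, the bounds $|w_j|\le\eta$ for $\ell<j<\ell+K$ imply $\|\xi((\ell+K)h)\|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case (C1).} Put $p=p_d=\bar p=M\xi$ and $e=-\mathcal Gp$ in \eqref{eq:lmi}. Since $\sigma>1$, this shows that $V_1=\frac12\xi^\top M\xi+\|M\xi\|_P^2$ is a strict Lyapunov function for $F$. Following \cite{Aranda}, let
\[
V=V_1+\delta_M\int_{-\delta_M}^0\int_{t+a}^t\|M\dot\xi(r)\|_Q^2\,dr\,da.
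\]
For $t\ge\delta_M$, set $p=M\xi(t)$, $p_d=M\xi(\ell(t)h)$ and $e=v_{\ell(t)}-z_{\ell(t)}$. Let $\bar p$ be the mean of $M\xi$ over $[\ell(t)h,t]$. While the solution is small,
\[
\dot\xi=f_0+O(\omega),\qquad z_{\ell(t)}=\mathcal Gp_d+O(\omega),
\]
where $\omega=|w_{\ell(t)}|+\|p\|^2+\|p_d\|^2$. The Wirtinger inequality \cite{Seuret} on $[\ell(t)h,t]$ gives
\[
\delta_M\int_{t-\delta_M}^t\|M\dot\xi\|_Q^2\ge\|p-p_d\|_Q^2+3\|p+p_d-2\bar p\|_Q^2.
\]
The form \eqref{eq:lmi} stays negative definite if its last two terms are multiplied by a number slightly below one. We may therefore keep a small part of the integral in $\dot V$. Add $\sigma|z_{\ell(t)}|^2-|e|^2$, which is nonnegative by \eqref{eq:sector}, and apply Young's inequality to the terms containing $\omega$. We get
\[
\dot V\le-c\Big(\|p\|^2+\|p_d\|^2+\int_{t-\delta_M}^t\|\dot\xi\|^2\Big)+C\omega^2.
\]
Hence $\dot V\le-cV+C|w_{\ell(t)}|^2$ as long as the solution stays in a fixed neighborhood of zero. On $[0,\delta_M]$, \eqref{eq:sector} and Gronwall's lemma give $\|\xi\|+\|\dot\xi\|\le C\varepsilon$. For small $\varepsilon$, the solution therefore never leaves that neighborhood, and (a) and (b) follow.

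\emph{Case (C2).} The argument rests on the inequality
\begin{equation}\label{eq:ratchet}
|v_{\ell_{k+1}}|\le\max\Big\{\tfrac12|v_{\ell_k}|,\ \max_{\ell_k<j\le\ell_{k+1}}|z_j-z_{j-1}|\Big\}.
\end{equation}
To prove it, let $v=v_{\ell_k}$. If $v=0$, the next value is zero. By symmetry, suppose $v>0$, so that $B(v)=[-v/(s-1),v/(s+1)]$. A nonnegative next value is at most $v/2$. If the next value is negative, let $j$ be the first index after $\ell_k$ with $z_j<0$. Either $j=\ell_{k+1}$, or $z_j$ lies to the left of $B(v)$. In both cases $|v_{\ell_{k+1}}|\le|z_j|\le|z_j-z_{j-1}|$, which proves \eqref{eq:ratchet}.

The Hessian of $\mathcal H$ is block diagonal, so $\mathcal G\nabla^2\mathcal HA_e=0$ and $\dot y_1=C_yF\xi+O(\|\xi\|^2)$. Suppose that $|u|\le R$ on $[t_0,t]$, with $R$ and $\|\xi(t_0)\|$ small. As $F$ is Hurwitz, variation of constants gives, for some $\lambda>0$ and with $b=\|\xi(t_0)\|e^{-\lambda(t-t_0)}$,
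\begin{align}
\|\xi(t)\|&\le C(b+R),\label{eq:o1}\\
|\dot y_1(t)|&\le\Gamma R+C(b+R^2),\label{eq:o2}\\
|y_1(t)+gv|&\le C(b+R^2)\quad\text{if }u\equiv v.\label{eq:o3}
\end{align}

Take $R=C'\varepsilon$, with $C'$ large and then $\varepsilon$ small. We have $|v_0|\le R$. If $|v_j|\le R$ for $j<\ell$, then \eqref{eq:o2} bounds all increments of $z$ up to index $\ell$ by $h\Gamma R+C(\varepsilon+R^2)\le R$. So $|v_\ell|\le R$ by \eqref{eq:ratchet}. Induction and \eqref{eq:o1} give (a).

For (b), let $\vartheta=(1+h\Gamma)/2\in[\frac12,1)$ and $0<R\le C'\varepsilon$. Consider a time interval on which $|v_j|\le R$ and $|w_j|\le\eta$, with $\eta$ small compared with $R$. We claim that $|v_j|\le\vartheta R$ on this interval after a bounded time, where the bounds may depend on $R$.

By \eqref{eq:o2}, all increments of $z$ are at most $\vartheta R$ after a bounded transient. By \eqref{eq:ratchet}, the claim then holds from the second event after the transient onward. Put $R'=\frac12R\min\{1,s-1\}$. If a value of norm at most $R'$ is stored at some time after the transient, then its successor is at most $R/2$ by \eqref{eq:balls}. In that case the claim holds from that time onward.

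It remains to see that a value with $|v|>R'$ is replaced within a bounded time. By (C2), the point $-gv$ is at distance at least $cR$ from the complement of $B(v)$. If $v$ is kept, then $u\equiv v$ after a time $\tau_M$. For small $\varepsilon$ and $\eta/R$, \eqref{eq:o3} then brings the measurement into $B(v)$ within a bounded time. This proves the claim. Applying it finitely many times and using \eqref{eq:o1} gives (b).
\end{proof}

\begin{theorem}\label{th:loop}
Let $\sigma>1$, and let Assumptions \ref{as:loop}--\ref{as:noise} and one of (C1), (C2) hold. There is $\varepsilon>0$, independent of $\varphi$, with the following property. If $\|\xi(0)\|\le\varepsilon$ and $\varphi$ is supported in $\{|w|\le\varepsilon\}$, then Assumption~\ref{as:signal} holds, so Theorems \ref{th:count} and \ref{th:value} apply. Moreover, almost surely:
\begin{enumerate}
\item[(i)] $\frac1t\int_0^t\|\xi(r)\|^2dr\to0$;
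\item[(ii)] if $\sigma>\sigma_m$, then $\|\xi(t)\|\le t^{-1/m+o(1)}$;
\item[(iii)] if $\sigma\le\sigma_m$, then $\xi(t)$ does not converge to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditional densities $\rho_\ell(z)=\varphi(z-y_1(\ell h))$ are uniformly Lipschitz. Choose $r$ such that $\varphi(-y_1)\ge\varphi(0)/2$ whenever $\|\xi\|\le r$, and take $\eta,K$ from Lemma~\ref{lem:iss}(b). Then
\[
\E[\rho_{\ell+K}(0)\mid\F_\ell]\ge\tfrac12\varphi(0)\,\Pp(|w_0|\le\eta)^{K-1}>0,
\]
which verifies Assumption~\ref{as:signal}.

Since $F$ is Hurwitz and $\xi$ stays small, for some $\lambda>0$,
\[
\|\xi(t)\|\le Ce^{-\lambda t}+C\int_0^te^{-\lambda(t-r)}|u(r)|\,dr.
\]
Both $\xi$ and $u$ are bounded. Hence (i) and (ii) follow from \eqref{eq:u} and parts (i) and (iii) of Theorem~\ref{th:value}.

For (iii), fix $j$ with $jh\ge\tau_M+1$. Take $x_0$ so large that $X_k\le x_0$ infinitely often, and that Lemma~\ref{lem:step}(a) gives $\Pp(D\le j)\le1/2$ whenever $\chi(v)>x_0$. The sequence $X_k$ is unbounded and its downward steps are at most $d$. It therefore visits $(x_0,x_0+d]$ infinitely often. By the conditional Borel--Cantelli lemma, infinitely many of these visits have $\ell_{k+1}-\ell_k>j$. During each such visit, $u$ equals a constant of norm at least $e^{-(x_0+d)/m}$ on a time interval of length one. If $\xi$ tended to zero, integrating \eqref{eq:loop} over these intervals would give $A_eu\to0$ along them. This contradicts the full column rank of $G_2$.
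\end{proof}

\begin{remark}
With $w=0$, Lemma~\ref{lem:iss} shows that (C2) gives local asymptotic stability for $\sigma>1$ and every finite delay bound. In that class, a large threshold does not have to be paid for with a small delay.
\end{remark}

\begin{remark}
The noise is rejected because the link shuts itself off. The chance of an event at a given sample is at most $C|v|^m$, whatever the plant is doing. A disturbance that arrives after a long quiet period is therefore likely to go unreported for a long time. A stability certificate with $\sigma>1$ should not be read as a guarantee that the feedback remains active.
\end{remark}

\section{Application to the Pendulum}

For $m=1$, the variable $U$ is uniform on the interval $[-1/(s-1),1/(s+1)]$. Integration gives
\[
\mu=1+\frac{(s+1)\log(s-1)+(s-1)\log(s+1)}{2s},
\]
which vanishes at $\sigma_1\approx1.668$. Equation \eqref{eq:gamma} becomes
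\[
(s-1)^{\gamma-1}+(s+1)^{\gamma-1}=\frac{2s(1-\gamma)}{\sigma-1}.
\]

Consider the pendulum and controller of \cite{Aranda},
\[
\ddot q+0.1\dot q+\sin q=-3x_2,\quad \dot x_2=-3x_2+u,\quad y_1=\dot q,
\]
for which $\mathcal H=\frac12\dot q^2+1-\cos q+\frac32x_2^2$. The linearized transfer function from $u$ to $y_1$ is
\[
\frac{-3\lambda}{(\lambda+3)(\lambda^2+0.1\lambda+1)}.
\]
Thus $F$ is Hurwitz and $g=0$. Partial fractions give
\[
C_yFe^{Ft}A_e=-\tfrac{27}{9.7}e^{-3t}+a\,e^{-t/20}\cos(\omega_0t+\phi),
\]
with $\omega_0^2=0.9975$, $a=3/(\omega_0\sqrt{9.7})<0.965$ and some phase $\phi$. The integral of $e^{-t/20}\cos^2(\omega_0t+\phi)$ over $[0,\infty)$ is less than $10.26$. By the Cauchy--Schwarz inequality,
\[
\Gamma\le0.928+0.965\sqrt{20\cdot10.26}<15.
\]
So (C2) holds for $h\le1/15$, every $\sigma>1$ and every $\tau_M$. Table~\ref{tab} lists the resulting laws for small noise and small initial states. Its entries are rounded evaluations of the formulas above. The two thresholds above one that appear in \cite{Aranda} lie on opposite sides of the transition.

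\begin{table}[t]
\caption{Long-run behavior of the noisy pendulum for $h\le1/15$, under the hypotheses of Theorem~\ref{th:loop}.}
\label{tab}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$\sigma$ & Packets $N_n$ & $\xi\to0$ & Tail in Theorem~\ref{th:value}(iv)\\
\hline\hline
$1.21$ & order $n^{0.75}$ & no & --\\
$1.41$ & order $n^{0.46}$ & no & --\\
$\sigma_1$ & $0.70\,\mathcal T\log^2n$ & no & --\\
$2.19$ & $1.88\log n$ & yes & $n^{-1.42+o(1)}$\\
$4$ & $0.78\log n$ & yes & at most $Ce^{-cn}$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
We do not rely on the numerical certificates in \cite[Table~I]{Aranda}. Setting $p=p_d=\bar p$ and $e=-s\mathcal Gp$ in \eqref{eq:lmi} shows that (C1) forces $F+(1-s)A_eC_y$ to be Hurwitz. Here its characteristic polynomial is $\lambda^3+3.1\lambda^2+(4.3-3s)\lambda+3$, which requires $\sigma<1.234$. With the Hessian $\operatorname{diag}(1,1,3)$, the entries $1.41$ and $2.19$ therefore cannot follow from that inequality. Local stability at these thresholds is nevertheless true for $h\le1/15$, by Lemma~\ref{lem:iss}.
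\end{remark}

\section{Conclusions}

We have determined the long-run traffic of a noisy periodic relative trigger with threshold above one, under Assumption~\ref{as:signal}. Three thresholds organize the answer. Beyond $\sigma=1$, the transmission rate is zero. Beyond $\sigma_m$, the packet count is logarithmic and the stored value converges. From $\sigma=4$ on, its settling time has an exponential tail. For port-Hamiltonian loops satisfying (C1) or (C2), with small noise and small initial states, $\sigma_m$ is also the exact boundary for almost sure convergence of the state within the range $\sigma>1$.

The closed-loop theorem is local and requires bounded noise. Its extension to unbounded noise remains open. Another open case is the lossless plant without noise, where the returns of the sampled output to zero come from a rotation, so that the arithmetic of the sampling period may matter.

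\end{document}
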